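\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof and a Correction of the Convergence Theorem\\ for Variance Reduced SGD with Sufficient Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Shang, Liu, Cheng, Ng and Yoshida, a one-epoch inequality for their method SVRG-SD. The theorem cannot be proved as printed, because it is false. It fails for a non-smooth regularizer in two dimensions, and it also fails under the restart prescribed for non-strongly convex problems. We give a one-page proof of a corrected theorem. When epochs start at the snapshot, it yields the published inequality, under the published step-size condition and with the best constants that inequality allows, in two settings. One is the unchanged method on smooth objectives. The other allows every convex regularizer, provided that the method rescales the output of the proximal step instead of the previous iterate. The proof needs only textbook inequalities for smooth convex functions, and none of the trajectory-dependent coefficients of the original argument. Linear and $O(1/S)$ rates follow.
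\end{abstract}

\section{Introduction}
Variance reduced stochastic gradient methods, such as SVRG~\cite{jz}, Prox-SVRG~\cite{xz} and SAGA~\cite{saga}, converge linearly on strongly convex (SC) finite sums. Shang et al.~\cite{shang} added two devices to Prox-SVRG: a momentum term, and a rescaling of the iterate that lowers the objective. Their Theorem~1 bounds the progress of the resulting method, SVRG-SD, over one epoch. Their rates for SVRG-SD on SC and non-strongly convex (NSC) problems are deduced from it.

The difficulty in their proof comes from a mismatch. The proximal step controls the objective at its output $y_k$, while the usual variance bound and the rescaling both involve the previous iterate $x_{k-1}$. With momentum, these are different sequences. The proof links them through five families of trajectory-dependent coefficients, and loses a term in doing so. We cancel the variance at $x_{k-1}$ against the slack in the convexity inequality, so that the two objective values never have to be compared. The results are as follows.

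\begin{itemize}
\item We prove a one-epoch inequality (Theorem~\ref{thm}) from one identity, Young's inequality and one second-moment estimate. The same argument covers the unchanged method on smooth objectives and, after a change of one symbol in the method, all convex regularizers.
\item For epochs started at the snapshot, it implies the inequality of \cite{shang} for every admissible value of their constant $\bh$, including the most favorable one. The resulting rates are explicit (Corollaries~\ref{sc} and~\ref{nsc}).
\item We do not prove the statement of \cite{shang} literally: Propositions~\ref{ex1} and~\ref{ex2} refute it. Under its hypotheses, if constraints are allowed, the unchanged method need not converge at all.
\end{itemize}

\section{Preliminary and Related Work}
The problem is
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^d}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^n f_i,
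\end{equation}
where the $f_i$ are convex and differentiable, and $r$ is proper, closed and convex. We fix a minimizer $x^*$ and write $\Delta(x)=F(x)-F(x^*)$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The only result we quote is \cite[Theorem~2.1.5]{nes}: if $h$ is convex and $M$-smooth on $\mathbb{R}^d$, and $B=h(u)-h(u')-\ip{\nabla h(u')}{u-u'}$, then
\begin{equation}\label{text}
B\le\frac M2\|u-u'\|^2\qquad\text{and}\qquad\|\nabla h(u)-\nabla h(u')\|^2\le 2MB.
\end{equation}

The theorem of \cite{shang} reappears unchanged in the conference version~\cite{shang18}, and we know of no independent proof or correction. The standard analysis of Prox-SVRG~\cite{xz}, recently presented in compact form in~\cite{fl}, has no momentum and so does not meet the mismatch above. Zhang et al.~\cite{zgyu} analyze smooth SVRG with heavy-ball momentum, without rescaling and with step sizes of order $\mu/L^2$. In the deterministic setting, Upadhyaya et al.~\cite{ubtg} certify convergence on a smaller parameter region when heavy-ball momentum is placed outside the proximal operator, as it is in SVRG-SD, than when it is placed inside.

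The ingredients of our proof are known. The extrapolated sequence $z_k$ is that of \cite{shang}. Ghadimi et al.~\cite{gfj} used such sequences earlier for heavy-ball and Nesterov momentum; see~\cite{sgd} for the stochastic heavy ball. Absorbing variance into the slack of the convexity inequality is the device used by Defazio et al.~\cite{saga} for SAGA. The application of Young's inequality follows~\cite{lan,kat} and also occurs in~\cite{shang}. The freedom to replace a gradient step by any better point is familiar from~\cite{nes} and monotone FISTA~\cite{bt}. Our contributions are the combination, the corrected statement and the counterexamples.

\section{Variance Reduced SGD with Sufficient Decrease}
This section recalls the method and the claim made for it.

\subsection{Rescaling and Momentum}
Fix $\alpha>1$, $\sigma\in(0,1]$ and $\xt^0\in\operatorname{dom}r$. With $L$ as in Assumption~\ref{a1} below, put
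\[
\eta=\frac1{L\alpha},\qquad a=\frac2{\alpha-1},\qquad \zeta=\frac{0.1\,\eta}{1-L\eta}.
\]
Epoch $s$ has a snapshot $\xt^{s-1}$ and a starting pair $(x_0,\xh_0)$. We omit the superscript $s$ on inner iterates when possible. For $k=1,\dots,m$, draw $i_k$ independently and uniformly from $\{1,\dots,n\}$, and set
\begin{align}
v_k&=p_k+\nabla f(\xt^{s-1}),\qquad p_k=\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(\xt^{s-1}),\notag\\
y_k&=\arg\min_u\Big\{r(u)+\ip{v_k}{u}+\tfrac1{2\eta}\|u-x_{k-1}\|^2\Big\},\label{prox}\\
\xh_k&=\theta_kq_k,\qquad\theta_k\in\arg\min_{\theta\in\mathbb{R}}\Big\{F(\theta q_k)+\tfrac\zeta2(1-\theta)^2\|p_k\|^2\Big\},\label{theta}\\
x_k&=y_k+(1-\sigma)(\xh_k-\xh_{k-1}).\label{mom}
\end{align}
The next snapshot is $\xt^s=\frac1m\sum_{k=1}^m\xh_k$. We consider two choices of the point that is rescaled:
\[
\textbf{Option I: }\ q_k=x_{k-1},\qquad\qquad\textbf{Option II: }\ q_k=y_k.
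\]
Option~I is SVRG-SD. Option~II has the same cost, and the same closed forms for $\theta_k$ on Lasso and ridge regression. With $\theta_k\equiv1$, its inner iteration has the form used by Nitanda~\cite{nit}.

Comparing $\theta_k$ with $\theta=1$ gives the sufficient decrease property
\begin{equation}\label{sd}
F(q_k)-F(\xh_k)\ge\tfrac\zeta2(1-\theta_k)^2\|p_k\|^2\ge0.
\end{equation}
Our guarantees use nothing else about $\theta_k$. They therefore also cover the partial variant of \cite{shang}, in which most $\theta_k$ are set to $1$. Finally, define
\begin{equation}\label{z}
z_k=\frac{x_k-(1-\sigma)\xh_k}{\sigma},\qquad\text{so that, by \eqref{mom},}\qquad z_k=\frac{y_k-(1-\sigma)\xh_{k-1}}{\sigma}\quad(k\ge1).
\end{equation}
The first epoch starts from $x_0=\xh_0=\xt^0$. For later epochs, \cite{shang} uses the \emph{snapshot start} $x^s_0=\xh^s_0=\xt^{s-1}$ in the SC case, and the \emph{extrapolated start} $x^s_0=\xh^s_0=z^{s-1}_m$ in the NSC case.

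\subsection{The Published Claim}\label{sec:claim}
Theorem~1 of \cite{shang} asserts that, for Option~I with $L$-smooth $f_i$ and $a<\sigma$,
\begin{equation}\label{claim}
\E\Delta(\xt^s)\le\frac{\frac{1-\sigma}m+a}{\sigma-a+\bh}\,\E\Delta(\xt^{s-1})
+\frac{L\alpha\sigma^2}{2m(\sigma-a+\bh)}\,\E\big[\|z^s_0-x^*\|^2-\|z^s_m-x^*\|^2\big],
\end{equation}
where $\bh\ge0$ depends on the trajectory.\footnote{The printed statement has $\xh_{m-1}$ in place of $\xh_m$ in the first formula of \eqref{z}. This is a misprint: the proofs of Theorem~1 and Corollary~2 in \cite{shang} use \eqref{z}.}

To define $\bh$, the authors write $\Delta(y_k)=\alpha_k\Delta(x_{k-1})$ and treat $\alpha_k$ as a positive constant. They put $\beta_k=\min\{1/\alpha_k,(\theta_k-1)^2\}$, take a weighted mean $\overline\beta_k<1/a$ of $\beta_k$, and set $c_k=(\alpha_k-a)/(1-a\overline\beta_k)$. Then $\bh$ is the minimum over epochs of a weighted mean of the numbers $ac_k\beta_k$. Since $\alpha_k\overline\beta_k\le1$, we have $c_k\le\alpha_k$ and $c_k\beta_k\le1$. The admissible range is therefore
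\[
0\le\bh\le a,
\]
and \eqref{claim} is strongest at $\bh=a$.

The same definitions give $c_k-(1-\sigma)=(\alpha_k-1)+\sigma-a+ac_k\overline\beta_k$. In Appendix~A of \cite{shang}, the display that introduces $\bh^s$ omits the term $\alpha_k-1$, which can be negative.

\section{Convergence Guarantees}
The first assumption is that of \cite{shang}. The second is needed only for Option~I.

\begin{assumption}\label{a1}
Every $f_i$ is convex and $L$-smooth, with $L>0$.
\end{assumption}

\begin{assumption}\label{a2}
Every $f_i$ is $L_f$-smooth and $r$ is $L_r$-smooth, where $L_f,L_r\ge0$ and $L_f+L_r\le L$.
\end{assumption}

For $r\equiv0$, Assumption~\ref{a2} adds nothing. For ridge regression, it asks that the regularization parameter be counted in $L$.

\begin{theorem}\label{thm}
Let Assumption~\ref{a1} hold and let $a\le\sigma\le1$. Run Option~I under Assumption~\ref{a2}, or Option~II with any $r$. For any starting pair determined by the earlier epochs, with $\xh^s_0\in\operatorname{dom}r$,
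\begin{equation}\label{main}
\begin{split}
\sigma\,\E\Delta(\xt^s)+\Gamma^s\le{}&a\,\E\Delta(\xt^{s-1})+\frac{1-\sigma}m\,\E\big[\Delta(\xh^s_0)-\Delta(\xh^s_m)\big]\\
&+\frac{L\alpha\sigma^2}{2m}\,\E\big[\|z^s_0-x^*\|^2-\|z^s_m-x^*\|^2\big],
\end{split}
\end{equation}
where $\Gamma^s=\frac1m\sum_{k=1}^m\E[F(q_k)-F(\xh_k)]\ge0$. In particular, with the snapshot start and $a<\sigma$, inequality \eqref{claim} holds for every $\bh\in[0,a]$.
\end{theorem}

Appendix~A contains the whole proof. The improvement that \cite{shang} attributes to rescaling through $\bh$ is thus available even when $\theta_k\equiv1$. Rescaling contributes the further gain $\Gamma^s$.

The proof uses the rule \eqref{theta} only to determine the sign of $\Gamma^s$. Hence \eqref{main} also holds for the unchanged method with any real-valued convex $r$, if $\Gamma^s$ is replaced by $\frac1m\sum_k\E[F(y_k)-F(\xh_k)]$. That quantity, however, can be negative.

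\begin{corollary}[SC]\label{sc}
In the setting of Theorem~\ref{thm}, let $F$ be $\mu$-strongly convex, take $\alpha=19$ and $\sigma=1/2$, and use the snapshot start. Then
\[
\E\Delta(\xt^S)\le\rho^S\Delta(\xt^0),\qquad\rho=\frac29+\frac1m+\frac{19L}{2m\mu}.
\]
\end{corollary}

This is the rate claimed in \cite[Corollary~1]{shang}, evaluated at the best value $\bh=1/9$. For NSC problems we replace the extrapolated start by letting the inner iteration continue.

\begin{corollary}[NSC]\label{nsc}
In the setting of Theorem~\ref{thm}, take $\alpha=19$ and $\sigma=1/2$, and let $(x^s_0,\xh^s_0)=(x^{s-1}_m,\xh^{s-1}_m)$ for $s\ge2$. Then
\[
\E\Delta\Big(\frac1S\sum_{s=1}^S\xt^s\Big)\le\frac{171L}{28mS}\|\xt^0-x^*\|^2+\Big(\frac9{7mS}+\frac2{7S}\Big)\Delta(\xt^0).
\]
\end{corollary}

Each constant is smaller than its counterpart in \cite[Corollary~2]{shang}, for every admissible $\bh$. Both corollaries are proved in Appendix~B.

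\section{Counterexamples}
This section shows why the published statement has to be changed. Both examples have $n=1$, so they are deterministic. They use Option~I with exact rescaling and points $x=(u,t)\in\mathbb{R}^2$. Appendix~C verifies them.

\subsection{Non-Smooth Regularizers}
Let $x^*=(1,0)$ and
\[
f(x)=\tfrac12\|x-x^*\|^2,\qquad r(u,t)=20|u-1|+20|t|+K\max\{-t,0\},
\]
where $K\in[0,\infty]$, and $K=\infty$ stands for the constraint $t\ge0$. Here $L=\mu=1$. Put $U=[\frac12,1)\times(0,\frac14]$.

\begin{proposition}\label{ex1}
Take $\alpha=19$, $\sigma=1/2$, any $m\ge4$, any $\xt^0\in U$ and the snapshot start. For each $S$ there is a finite $K$ such that $\Delta(\xt^s)\ge40/m$ for $s=1,\dots,S$. For $K=\infty$, this holds for all $s\ge1$.
\end{proposition}

The value $\Delta(\xt^0)$ does not depend on $K$, and $\xt^0$ can be arbitrarily close to $x^*$. So \eqref{claim} fails at $s=1$, with a real-valued $r$, for every $\bh\ge0$ and any definition of $z_m$. Corollaries~1 and~2 of \cite{shang} fail with it. So does every bound of the form $\Delta(\xt^1)\le C\,(\Delta(\xt^0)+\|\xt^0-x^*\|^2)$ with $C$ depending only on $L,\mu,\alpha,\sigma,m$. One must either restrict $r$ or change the method.

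\subsection{The Extrapolated Start}
\begin{proposition}\label{ex2}
Let $f(x)=\frac12\|x-(M,0)\|^2$, $r\equiv0$, $L=1$ and $\xt^0=(M,1)$. Take $m=36$, $\alpha=m^2$, $\sigma=3/\alpha>a$ and the extrapolated start. For large $M$, the right-hand side of \eqref{claim} at $s=2$ is negative for every $\bh\ge0$.
\end{proposition}

Thus $\Delta(\xh^s_0)$ in \eqref{main} cannot in general be replaced by $\Delta(\xt^{s-1})$, even for a quadratic. The proof in \cite{shang} uses $\xh^s_0=\xt^{s-1}$, which the extrapolated start does not satisfy.

\section{Conclusion \& Future Work}
Once the variance at the current iterate is charged to the convexity inequality, SVRG with sufficient decrease has a short analysis, and the hypothesis $2/(\alpha-1)\le\sigma$ is exactly what the cancellation requires. For non-smooth regularizers, the guarantee is restored by rescaling the proximal output. We have not determined whether the unchanged method converges on every Lasso problem, and we have not treated SAGA-SD.

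\newpage
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

\section*{Appendix A: Proof of Theorem~\ref{thm}}
\begin{proof}
Replace $f_i(x)$ by $f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}$, and $r(x)$ by $r(x)-r(x^*)+\ip{\nabla f(x^*)}{x-x^*}$. This turns $F$ into $\Delta$ and preserves $p_k$ and the smoothness constants. The changes to $v_k$ and $r$ cancel in \eqref{prox}, so the iterates stay the same. Since $-\nabla f(x^*)\in\partial r(x^*)$, we may therefore assume that \emph{$r$ and all $f_i$ are nonnegative and vanish at $x^*$}.

Fix $k$ and condition on everything before $i=i_k$ is drawn. Write $x,y,v,q,\xt$ for $x_{k-1},y_k,v_k,q_k,\xt^{s-1}$. By \eqref{prox}, the vector $g=L\alpha(x-y)-v$ lies in $\partial r(y)$. Hence the affine function
\[
\ell(u)=f(x)+\ip{\nabla f(x)}{u-x}+r(y)+\ip g{u-y}
\]
satisfies $\ell\le F$. By \eqref{text}, applied to $r$ in Option~I and to $f$ in Option~II, it also satisfies
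\begin{equation}\label{upper}
F(q)\le\ell(q)+\tfrac L2\|y-x\|^2.
\end{equation}

\emph{Step 1: an identity.}
Put $w=\sigma x^*+(1-\sigma)\xh_{k-1}$ and $D_k=\frac{L\alpha\sigma^2}2\|z_k-x^*\|^2$. By \eqref{z},
\[
D_{k-1}-D_k=\tfrac{L\alpha}2\big(\|x-w\|^2-\|y-w\|^2\big)=\ip{v+g}{y-w}+\tfrac{L\alpha}2\|y-x\|^2.
\]
Subtract this from $\ell(q)-\ell(w)=\ip{\nabla f(x)+g}{q-w}$. With $e=v+g$ in Option~I and $e=v-\nabla f(x)$ in Option~II, the result is
\[
\ell(q)=\ell(w)+D_{k-1}-D_k+\ip{\nabla f(x)-v}{x-w}-\ip e{y-x}-\tfrac{L\alpha}2\|y-x\|^2.
\]
The first inner product has mean zero, because $x$ and $w$ do not depend on $i$. Young's inequality gives $-\ip e{y-x}\le\frac a{4L}\|e\|^2+\frac{L(\alpha-1)}2\|y-x\|^2$. Since $\ell$ is affine and $\ell\le F$, we have $\ell(w)\le\sigma\ell(x^*)+(1-\sigma)F(\xh_{k-1})$. So \eqref{upper} yields
\begin{equation}\label{step}
\E F(q)\le(1-\sigma)F(\xh_{k-1})+D_{k-1}-\E D_k+\sigma\,\E\ell(x^*)+\tfrac a{4L}\,\E\|e\|^2.
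\end{equation}

\emph{Step 2: the slack $-\ell(x^*)$ pays for the noise at $x$.}
We have $-\ell(x^*)=\frac1n\sum_jb_j+b$, where, by convexity,
\[
b_j=\ip{\nabla f_j(x)}{x-x^*}-f_j(x)\ge0,\qquad b=\ip g{y-x^*}-r(y)\ge0.
\]
Split $e=e_1-e_2$ with $e_2=\nabla f_i(\xt)-\nabla f(\xt)$. A variance is at most a second moment, so \eqref{text} with $u'=x^*$ gives $\E\|e_2\|^2\le2Lf(\xt)\le2LF(\xt)$. For $e_1$, use \eqref{text} with $u=x^*$, and Cauchy--Schwarz in the first line:
\begin{align*}
\text{Option I:}\quad&\|e_1\|^2=\|\nabla f_i(x)+g\|^2\le\big(\sqrt{2L_fb_i}+\sqrt{2L_rb}\,\big)^2\le2L(b_i+b),\\
\text{Option II:}\quad&\E\|e_1\|^2=\E\|\nabla f_i(x)-\nabla f(x)\|^2\le\E\|\nabla f_i(x)\|^2\le2L\,\E b_i.
\end{align*}
In both cases $\E\|e_1\|^2\le-2L\,\E\ell(x^*)$, and so
\begin{equation}\label{noise}
\E\|e\|^2\le2\E\|e_1\|^2+2\E\|e_2\|^2\le4L\big(F(\xt)-\E\ell(x^*)\big).
\end{equation}

\emph{Step 3: summation.}
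Insert \eqref{noise} into \eqref{step}, drop $(\sigma-a)\E\ell(x^*)\le0$, and take full expectations:
\[
\E F(q_k)\le(1-\sigma)\,\E F(\xh_{k-1})+a\,\E F(\xt)+\E[D_{k-1}-D_k].
\]
Summing over $k=1,\dots,m$ gives
\[
\sigma\sum_{k=1}^m\E F(\xh_k)+m\Gamma^s\le(1-\sigma)\,\E[F(\xh_0)-F(\xh_m)]+am\,\E F(\xt)+\E[D_0-D_m].
\]
Since $mF(\xt^s)\le\sum_kF(\xh_k)$, this proves \eqref{main}, and $\Gamma^s\ge0$ by \eqref{sd}. To obtain \eqref{claim}, set $\xh_0=\xt^{s-1}$, discard $\Gamma^s$ and $\Delta(\xh_m)$, and use $0<\sigma-a+\bh\le\sigma$.
\end{proof}

\section*{Appendix B: Proofs of Corollaries~\ref{sc} and~\ref{nsc}}
In both corollaries, $a=1/9$ and $L\alpha\sigma^2/2=19L/8$.

\begin{proof}[Proof of Corollary~\ref{sc}]
Here $z^s_0=\xh^s_0=\xt^{s-1}$, and strong convexity gives $\|\xt^{s-1}-x^*\|^2\le2\Delta(\xt^{s-1})/\mu$. By \eqref{main},
\[
\tfrac12\,\E\Delta(\xt^s)\le\Big(\frac19+\frac1{2m}+\frac{19L}{4m\mu}\Big)\E\Delta(\xt^{s-1}).
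\]
Now iterate over $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nsc}]
Here $\xh^s_0=\xh^{s-1}_m$ and $z^s_0=z^{s-1}_m$, so both differences in \eqref{main} telescope over $s$. This gives
\[
\Big(\frac12-\frac19\Big)\sum_{s=1}^S\E\Delta(\xt^s)\le\Big(\frac19+\frac1{2m}\Big)\Delta(\xt^0)+\frac{19L}{8m}\|\xt^0-x^*\|^2.
\]
Divide by $7S/18$ and use the convexity of $F$.
\end{proof}

\section*{Appendix C: Proofs of Propositions~\ref{ex1} and~\ref{ex2}}
\begin{proof}[Proof of Proposition~\ref{ex1}]
Suppose that $x_{k-1}=(u,t)$ and the snapshot lie in the box $Q=[\frac12,\frac32]\times[-\frac14,\frac14]$. Then $v_k=x_{k-1}-x^*$ and $p_k=x_{k-1}-\xt^{s-1}$. Since $\zeta=1/180$, the number $\kappa=\zeta\|p_k\|^2$ is below $1/100$. Let $\phi$ be the strictly convex function of $\theta$ minimized in \eqref{theta}. Three rules determine the iteration.
\begin{enumerate}
\item[(i)] $y_k=x^*$, because $(x_{k-1}-x^*)/\eta-v_k=18(x_{k-1}-x^*)\in[-20,20]^2\subseteq\partial r(x^*)$.
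\item[(ii)] If $t\ge0$, then $\xh_k=(1,t/u)$. Indeed, $\partial\phi(1/u)$ is an interval of radius $20u\ge10$. Its center $t^2/u+20t+\kappa(1/u-1)$ has absolute value below $6$, so it contains $0$.
\item[(iii)] If $t<0$ and $K|t|\ge32$, then $\xh_k=(0,0)$. Indeed, the left and right derivatives of $\phi$ at $0$ are $-21u-\kappa-20|t|<0$ and $-21u-\kappa+(20+K)|t|>0$.
\end{enumerate}
Start an epoch at $(u_0,t_0)\in U$. Put $c=t_0/u_0$ and $c'=c(1-u_0)/(3-u_0)$, so that $0<c'<c\le\frac12$. If $K\min\{c',c-c'\}\ge64$, the three rules and $x_k=x^*+\frac12(\xh_k-\xh_{k-1})$ give
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
k&1&2&3&4&5&\ge6\\\hline
\xh_k&(1,c)&(1,c')&(0,0)&(0,0)&x^*&x^*\\
x_k&\big(\frac{3-u_0}2,\frac{c(1-u_0)}2\big)&\big(1,\frac{c'-c}2\big)&\big(\frac12,-\frac{c'}2\big)&x^*&\big(\frac32,0\big)&x^*
\end{array}
\]
and every $x_k$ lies in $Q$. The next snapshot is $(1-\frac2m,\frac{c+c'}m)$. It lies in $U$ again, and its gap is at least $20\cdot\frac2m$. The argument therefore repeats. The table does not depend on $K$, so $S$ epochs impose only finitely many lower bounds on $K$. The value $K=\infty$ meets the bounds of all epochs.
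\end{proof}

\begin{proof}[Proof of Proposition~\ref{ex2}]
First run the method with $\theta_k\equiv1$. The first coordinate stays at $M$. In the first epoch, let $t_k$ be the second coordinate of $x_k$. Its decrements $d_k=t_{k-1}-t_k$ satisfy
\[
d_k=\eta t_{k-1}+(1-\sigma)d_{k-1},\qquad t_0=1,\quad d_0=0,\quad\eta=m^{-2}.
\]
By induction, $0\le d_k\le k\eta$ and $1\ge t_k\ge1-\eta k(k+1)/2\ge\frac12$ for $k<m$. Hence $\xt^1=(M,c)$ with $c=\frac1m\sum_{k<m}t_k\in[\frac12,1]$.

By \eqref{z}, $z_k-z_{k-1}=(y_k-x_{k-1})/\sigma=(0,-t_{k-1}/3)$. So $z^1_m=(M,\gamma)$ with $\gamma=1-12c\le-5$. The second epoch starts there and, by linearity, ends with $z^2_m=(M,\gamma^2)$. Multiplied by $m(\sigma-a+\bh)>0$, the right-hand side of \eqref{claim} at $s=2$ equals
\[
(1-\sigma+am)\frac{c^2}2+\frac{\gamma^2-\gamma^4}{288}<1-\frac{600}{288}<0.
\]

Now use exact rescaling. With $x=x_{k-1}$ and $x^*=(M,0)$, rule \eqref{theta} gives
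\[
\theta_k-1=-\frac{\ip{x-x^*}{x}}{\|x\|^2+\zeta\|p_k\|^2},\qquad\text{so}\qquad\|\xh_k-x\|\le\big|\ip{x-x^*}{x/\|x\|}\big|.
\]
If $x-x^*\to(0,t)$ as $M\to\infty$, then $x/\|x\|\to(1,0)$ and this bound tends to $0$. By induction over the $2m$ steps, all iterates, measured from $x^*$, converge to those of the run with $\theta_k\equiv1$. The strict inequality therefore persists for large $M$.
\end{proof}

\end{document}
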